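# Empirical error of perceptron networks with width proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minima of the empirical error over networks with $n$ Heaviside perceptrons are estimated for samples of size $m$ in $\mathbb R^d$. For data of bounded variation with respect to half-spaces, the best known rate is $n^{-1-1/d}$. It is shown that when $n\ge\theta m$, the input dimension in this exponent can be replaced by $\lfloor 2/\theta\rfloor$. No condition is imposed on the inputs, and the constant depends only on $\theta$. For Boolean inputs the error decreases faster than any power of $m$. Lower bounds show that the exponent $1+1/d$ cannot be improved when $n=o(m)$.

## 1 Introduction

Training a network with $n$ hidden perceptrons on $m$ input/output pairs amounts to minimizing an empirical error. For $n=m$ the minimum is zero [9]. Kůrková [10] studied how fast it decreases as $n$ grows to $m$. For data in $\mathbb R^d$ interpolated by a function of unit variation with respect to half-spaces, her Corollary 2.6 gives the rate $\sqrt{d/n}$.

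Faster rates follow from approximation theory. The Maurey–Jones–Barron theorem [2] gives $1/n$ (see also [11]), and the method of Makovoz [13] gives $n^{-1-1/d}$. The latter rate holds even for the squared supremum norm [12], and it is optimal for approximation on a ball with bounded output weights [15]. In high dimensions its exponent is close to 1.

We show that on finite samples this exponent can be exceeded. For $0<\theta<1$, $\theta m\le n\le m$ and every sample of unit variation, the minimal empirical error is at most
$$C(\theta)\Big(1-\frac nm\Big)\,n^{-1-1/D},\qquad D=\min\{d,\lfloor 2/\theta\rfloor\}.\tag{1}$$
This gains a power of $n$ whenever $d>2/\theta$. For example, $0.7m$ units give the rate $m^{-3/2}$ in every dimension. We also prove that any gain of a power requires $n$ to be proportional to $m$.

## 2 Rates of approximate minimization

Let $z=\{(u_i,v_i)\in\mathbb R^d\times\mathbb R,\ i=1,\dots,m\}$ be a sample with distinct inputs. Put $U=\{u_1,\dots,u_m\}$ and $v(u_i)=v_i$. The *empirical error* is $\mathcal E_z(g)=\frac1m\sum_i(g(u_i)-v_i)^2$.

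By $\vartheta$ we denote the characteristic function of $[0,\infty)$, and by $H_d$ the set of *units* $x\mapsto\vartheta(a\cdot x+b)$. Linear combinations of at most $n$ units form the set $span_nH_d$. Functions that agree on $U$ are identified. Define
$$E_n(v)=\min_{g\in span_nH_d}\|v-g\|_{\sup},\qquad \|v\|_H=\min\Big\{\sum_h|c_h|:\ v=\sum_{h\in H_d}c_hh\Big\}.$$
Then $\|v\|_{\sup}\le\|v\|_H$. Moreover, $\|v\|_H$ is at most the variation $\|f\|_{H_d,\sup}$ used in [10], for every $f$ interpolating $z$.

We number the inputs along a linear functional that is injective on $U$. The characteristic functions $s_i$ of $\{u_i,\dots,u_m\}$ are then units, called *steps*. A *flat* is an affine subspace, and $\chi_F$ is the characteristic function of $F$.

The first proposition is a version of Baum's construction of thin slabs [3].

**Proposition 2.1** *Let $F$ be a flat and $g\in span_jH_d$. Then $g\chi_F\in span_{j+1}H_d$ and $g(1-\chi_F)\in span_{2j+1}H_d$. In particular, $\chi_F\in span_2H_d$, and two units suffice to change a function at one input.*

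**Proof.** Take an affine function $\ell$ that vanishes on $F$ and at no point of $U\setminus F$. For affine $\lambda$ and all small $t>0$,
$$\vartheta(\lambda)\chi_F=\vartheta(\ell+t\lambda)-\vartheta(\ell-t)\quad\text{on }U.$$
The last term can be shared by all units of $g$. □

We need the known rate in the following form. The proof is Makovoz's argument [13] combined with Haussler's covering bound [8].

**Theorem 2.2 (Makovoz)** *There is an absolute constant $c$ such that if $U$ lies in a flat of dimension at most $D$, where $D\ge1$, then for all $j\ge1$,*
$$E_{4j}(v)^2\le c\,m\,\|v\|_H^2\,j^{-2-1/D}.$$

**Proof.** We may assume $U\subset\mathbb R^D$. On $U$, every half-space agrees with one lying above or below the graph of an affine function of $D-1$ variables. Each of these two classes has VC-dimension $D$. By [8], such a class has a $\rho$-net of size at most $e(D+1)(2e/\rho)^D$ in the normalized Hamming distance. So for $\rho=cj^{-1/D}$ there is a set of at most $j$ units containing, for each $h\in H_d$, some $\pi(h)$ within distance $\rho$ of $h$.

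Write
$$v=\sum c_h\pi(h)+\sum c_h(h-\pi(h)),\qquad \sum|c_h|=\|v\|_H.$$
Replace the second sum by the unbiased estimate formed from $j$ independent terms, drawn with probabilities proportional to $|c_h|$. The result uses at most $2j$ units, and its expected empirical error is at most $\|v\|_H^2\rho/j$. Fix an outcome satisfying this bound and correct its $j$ largest errors by Proposition 2.1. □

Theorem 2.2 will handle inputs lying on a few flats of low dimension. For the other inputs we use an incidence theorem [16]. It extends from the plane to any real affine or projective space by a generic projection.

**Theorem 2.3 (Szemerédi–Trotter)** *There is an absolute constant $c$ such that for every set of at most $M$ points and every $t\ge2$, at most $c(M^2/t^3+M/t)$ lines contain $t$ or more of the points.*

Call a set $R\subseteq U$ *$(k,\delta)$-spread* if no flat of dimension less than $k$ contains more than $\delta|R|$ of its points. Call a tuple of inputs *$s$-poor* if it is affinely independent and its affine hull contains at most $s$ points of $U$. The next proposition is a variant of results of Beck [4] and of Elekes and Tóth [7].

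**Proposition 2.4** *For all $k\ge1$ and $\varepsilon,\eta\in(0,1)$ there exist $s$ and $\delta>0$, independent of $d$ and $m$, with the following property. If $R\subseteq U$ is $(k,\delta)$-spread and $|R|\ge\varepsilon m$, then $k$ independent uniform points of $R$ form an $s$-poor tuple with probability at least $1-\eta$.*

**Proof.** We use induction on $k$. For $k=1$ take $s=1$. Let $k\ge2$, let $s',\delta'$ correspond to $k-1,\varepsilon,\eta/5$, and let $\delta\le\min\{\delta',\eta/5\}$. Put $M=|R|$ and denote the random points by $x_1,\dots,x_k$.

Let $G$ be the hull of $x_1,\dots,x_{k-2}$, which is empty if $k=2$. Call $x\in R$ *light* if $(x_1,\dots,x_{k-2},x)$ is $s'$-poor. With probability at least $1-3\eta/5$, both $x_{k-1}$ and $x_k$ are light and all $k$ points are affinely independent.

Fix affinely independent $x_1,\dots,x_{k-2}$ and project from $G$. The flats of dimension $k-1$ containing $G$ become lines. Let $P$ be the image of the light points. Each point of $P$ has at most $s'$ preimages, and each line contains at most $\delta M$ points of $P$.

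Sum Theorem 2.3 over dyadic ranges between $t$ and $\delta M$. This shows that at most $c'(1/t+\delta)M^2$ ordered pairs of distinct points of $P$ lie on lines with more than $t$ points of $P$. Choose $t$ and $\delta$ so that $c's'^2(1/t+\delta)\le\eta/5$. Then the following event $\mathcal A$ has probability at least $1-4\eta/5$: the $k$ points are affinely independent, the last two are light, and their common hull $F=\mathrm{aff}(x_1,\dots,x_k)$ contains at most $ts'$ light points.

It remains to count all points of $U$ in $F$. Fix $x_1,\dots,x_{k-1}$ with $x_{k-1}$ light. Their hull contains at most $s'$ points of $U$. For any other $u\in U$, the condition $u\in F$ determines $F$, and then $\mathcal A$ leaves at most $ts'$ choices for $x_k$. Hence
$$\mathbb E\big(\chi_{\mathcal A}\,|F\cap U|\big)\le s'+m\,ts'/M\le s'+ts'/\varepsilon.$$
By Markov's inequality, $s=5(s'+ts'/\varepsilon)/\eta$ suffices. □

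If $k$ inputs have nearly equal outputs and their hull contains no other input, two units fit all of them. Such groups need not exist. On a grid, for instance, any two inputs with close outputs may have a third input between them. We overcome this by adding a random step function to the outputs and by reserving a small random set of inputs for individual correction.

**Proposition 2.5** *For all $k\ge2$ and $\varepsilon\in(0,1)$ there is $\delta=\delta(k,\varepsilon)>0$ with the following property. Let $R\subseteq U$ be $(k,\delta)$-spread, $|R|\ge\varepsilon m$, and let $K$ be a positive integer. Then there are a network $g_0$ with at most $m/K$ units and a network $g_1$ with at most $(2/k+14\varepsilon)m$ units such that $g_1=0$ on $U\setminus R$ and*
$$|v-g_0-g_1|\le C(k,\varepsilon,K)\,\|v\|_{\sup}/m\quad\text{on }R.$$

**Proof.** Assume $\|v\|_{\sup}=1$ and put $M=|R|$. Take $s,\delta$ from Proposition 2.4 with $\eta=(\varepsilon/2)^{k+1}$, and write "poor" for "$s$-poor". Choose an integer $B$ so large that $b=\lceil\varepsilon B\rceil\ge2k$ and
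$$2^B\exp(-\varepsilon^sb^2/k^4)\le\varepsilon.\tag{2}$$
We may assume that $m$ is large in terms of $k,\varepsilon,K$, since otherwise $g_0=g_1=0$ suffices. The terms $o(1)$ below tend to zero as $m\to\infty$, uniformly in $d,U,R,v$. Put
$$p=\Big\lfloor\frac{\varepsilon^2m}{3KB}\Big\rfloor,\qquad Q=\lceil 2p/\varepsilon\rceil,$$
and let $w(u)\in\{-p,\dots,p\}$ be an integer nearest to $pv(u)$.

(a) *Random blocks.* Divide $R$ into $\lfloor M/K\rfloor$ *runs* of $K$ consecutive points, leaving fewer than $K$ points over. For each run, independently choose a uniform integer $\xi\in\{1,\dots,Q\}$ and a uniform numbering of its points by $1,\dots,K$. Let $g_0=-\xi/p$ on each run. This takes one step per run.

For integers $p<a\le Q-p$ and $1\le j\le K$, the *cell* $(a,j)$ consists of the points with number $j$ and with $w+\xi=a$. A point of a run lies in no cell with probability $2p/Q\le\varepsilon$. Order each cell at random and cut it into *blocks* of $B$ points. Altogether at most $KQB\le\varepsilon m$ points of cells are left over.

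Different runs contribute to a given cell independently. The $j$th point of a run belongs to the cell $(a,j)$ with probability $1/Q$, whichever point it is. Thus, given the size of the cell, each of its blocks is a uniform sequence of $B$ points from distinct runs. Its distribution differs by $o(1)$ in total variation from that of $B$ independent uniform points of $R$.

(b) *Most blocks are good.* For a $k$-set $S$ put $\beta(S)=(U\cap\mathrm{aff}\,S)\setminus S$. Call a block *good* if

1. at most $\frac12\binom bk$ of its $k$-subsets are not poor;
2. $\beta(S)\cap\beta(S')=\emptyset$ whenever $S,S'$ are poor $k$-subsets with $|S\cap S'|\le1$.

Consider $B$ independent uniform points of $R$. By Markov's inequality, the first condition fails with probability at most
$$2\eta\binom Bk\Big/\binom bk\le2\eta(2/\varepsilon)^k=\varepsilon.$$

For the second condition, fix $u\in U$ and the positions of $S$ and $S'$ in the sequence. Condition on their common point, if there is one. Suppose that $S$ is poor and $u\in\beta(S)$. In the expression of $u$ as an affine combination of $S$, some point $y$ other than the common one has a nonzero coefficient. Therefore
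$$y\in\mathrm{aff}\,S=\mathrm{aff}\big((S\setminus\{y\})\cup\{u\}\big).$$
Given $S\setminus\{y\}$, this leaves at most $s$ choices for $y$. So the event has conditional probability at most $ks/M$. The corresponding event for $S'$ is conditionally independent of it. Summing over $u$ and the positions, the second condition fails with probability at most $B^{2k}m(ks/M)^2=o(1)$.

By (a), the expected number of points in blocks that are not good is at most $(\varepsilon+o(1))m$.

(c) *Covering good blocks.* Form $T\subseteq U$ by including each input with probability $\varepsilon$, independently of everything else. Call a poor $k$-set $S$ *clean* if $\beta(S)\subseteq T$. Each poor set is clean with probability at least $\varepsilon^s$.

Let $Y$ be a $b$-subset of a good block. It has at least $\frac12\binom bk$ poor $k$-subsets. Each of them shares two or more points with at most $\binom k2\binom{b-2}{k-2}$ of the $k$-subsets of $Y$, itself included. So we can greedily select at least $b^2/k^4$ poor subsets with pairwise intersections of size at most one. By the second condition, these are clean independently.

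By (2), with probability at least $1-\varepsilon$ every $b$-subset of the block contains a clean set. In that case a maximal family of disjoint clean subsets covers all but at most $\varepsilon B$ points of the block.

(d) *The network.* Let $\mathcal S$ be the union of these families. Let $W$ consist of $T$ and the points of $R$ not covered by $\mathcal S$. Adding the losses in (a)–(c) gives
$$\mathbb E|W|\le K+(6\varepsilon+o(1))m.$$
Fix an outcome with $|W|\le7\varepsilon m$.

On each $S\in\mathcal S$, the function $w+\xi$ has a constant value $a_S$. By Proposition 2.1,
$$g=\sum_{S\in\mathcal S}\frac{a_S}{p}\,\chi_{\mathrm{aff}\,S}$$
uses at most $2m/k$ units. An input outside $T$ lies in $\mathrm{aff}\,S$ only if it lies in $S$. Hence $g=0$ on $U\setminus(R\cup W)$ and $g_0+g=w/p$ on $R\setminus W$.

Correct $g$ at each point of $W$, using at most $14\varepsilon m$ further units. This gives $g_1$ vanishing on $U\setminus R$, with $|v-g_0-g_1|\le1/(2p)$ on $R$. □

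Every set of inputs splits into a bounded number of low-dimensional parts and a remainder that is small or spread. This yields our main theorem.

**Theorem 2.6** *For every $\theta\in(0,1)$ there is $C(\theta)$ such that for all $d,m$, all samples of size $m$ in $\mathbb R^d\times\mathbb R$ with distinct inputs and all $n\ge\theta m$,*
$$E_n(v)\le C(\theta)\,\|v\|_H\,m^{-\frac12-\frac1{2D}},\qquad D=\min\{d,\lfloor2/\theta\rfloor\}.$$

**Proof.** We may assume that $m$ is large in terms of $\theta$. If $d\le\lfloor2/\theta\rfloor$, apply Theorem 2.2. Otherwise put $k=D+1$, so that $2/k<\theta$. Choose $\varepsilon>0$ with $2/k+15\varepsilon\le\theta$, and take $\delta$ from Proposition 2.5.

Start with $R=U$. While $|R|\ge\varepsilon m$ and $R$ is not $(k,\delta)$-spread, choose a flat $F_i$ of dimension at most $D$ containing more than $\delta|R|$ points of $R$, and remove $A_i=R\cap F_i$ from $R$. This stops after $L\le L_0=\lceil1/(\delta\varepsilon)\rceil$ rounds. On $U$ we have
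$$\chi_{A_i}=\chi_{F_i}\prod_{l<i}(1-\chi_{F_l}),\qquad \chi_R=\prod_{l\le L}(1-\chi_{F_l}).\tag{3}$$

Since $\delta$ does not depend on $K$, we may now fix an integer $K\ge5(L_0+1)2^{L_0}/\varepsilon$. Put $j=\lfloor m/K\rfloor$. Theorem 2.2 gives $f_i\in span_{4j}H_d$ with
$$|v-f_i|\le C(\theta)\|v\|_H\,m^{-\frac12-\frac1{2D}}\quad\text{on }A_i.$$
If $|R|\ge\varepsilon m$, take $g_0,g_1$ from Proposition 2.5. Otherwise take $g_0=0$ and $g_1=v\chi_R$, which needs at most $2\varepsilon m$ units. In both cases
$$g=g_1+g_0\chi_R+\sum_{i\le L}f_i\chi_{A_i}$$
has the required accuracy on all of $U$.

By (3) and Proposition 2.1, each term other than $g_1$ uses at most $2^{L_0}(4j+1)$ units. Together these terms use at most $\varepsilon m$ units. So $g$ uses at most $(2/k+15\varepsilon)m\le n$. □

The corollary below gives (1), including the factor that vanishes at $n=m$.

**Corollary 2.7** *Under the assumptions of Theorem 2.6, if $n\le m$, then*
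$$\min_{g\in span_nH_d}\mathcal E_z(g)\le C(\theta)\,\|v\|_H^2\Big(1-\frac nm\Big)n^{-1-1/D}.$$

**Proof.** The steps form a basis, which settles $n=m$. So we may assume that $n<m$ and that $m$ is large. Choose $\theta'<\theta$ with $\lfloor2/\theta'\rfloor=\lfloor2/\theta\rfloor$ and an integer $L>1/(\theta-\theta')$. Put $E=E_{\lceil\theta'm\rceil}(v)$. Let $X$ be the span of the units of a network attaining $E$ and of the steps $s_1,s_{L+1},s_{2L+1},\dots$. Then $\dim X\le\theta m$.

Define $\Delta f=(f(u_1),f(u_2)-f(u_1),\dots,f(u_m)-f(u_{m-1}))$. The vectors $\Delta s_i$ form the standard basis of $\mathbb R^m$. Let $r$ and $p_i$ be the orthogonal projections of $\Delta v$ and $\Delta s_i$ on $(\Delta X)^\perp$, and let $q$ be the dimension of this space. Initially $|r|^2\le4mE^2$ and $q\ge(1-\theta)m$.

We have $\sum_i(r\cdot p_i)^2=|r|^2$ and $\sum_i|p_i|^2=q$. So adding a suitable step to $X$ lowers $q$ by one and multiplies $|r|^2$ by at most $(q-1)/q$. Repeat until $\dim X=n$. Then $X\subseteq span_nH_d$ and
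$$|r|^2\le4(m-n)E^2/(1-\theta).$$

Take $g\in X$ with $\Delta(v-g)=r$. Add a combination of $s_1,s_{L+1},\dots$ to $g$ so that $v-g$ vanishes at $u_1,u_{L+1},\dots$. The differences within each group of $L$ consecutive inputs are unchanged. The Cauchy–Schwarz inequality gives $\mathcal E_z(g)\le L^2|r|^2/m$, and Theorem 2.6 bounds $E$. □

On a finite set, every Heaviside unit is a limit of perceptrons with any given sigmoidal activation. So Corollary 2.7 also bounds the infima over sigmoidal networks. Since Theorem 2.6 controls the largest error, it also applies to any loss bounded by a nondecreasing function of $|g(u_i)-v_i|$.

## 3 Estimates for special samples

For spread inputs the variation is not needed, and Proposition 2.5 can be iterated. General position of the inputs was exploited by Baum [3] for binary outputs, and by Bubeck et al. [5] for real outputs and rectified linear units. Our hypothesis allows far more degenerate sets.

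**Theorem 3.1** *(i) Let $k\ge2$ and $r\ge1$ be integers and $\theta>2r/k$. There are $\delta>0$ and $C$, depending only on $k,r,\theta$, such that $E_n(v)\le C\|v\|_{\sup}m^{-r}$ whenever $U$ is $(k,\delta)$-spread and $n\ge\theta m$.*

*(ii) For all $\theta>0$ and $r\ge1$, all $d$, all $U\subseteq\{0,1\}^d$ and all $n\ge\theta m$, we have $E_n(v)\le C(\theta,r)\|v\|_{\sup}m^{-r}$.*

**Proof.** (i) Choose $\varepsilon\in(0,1)$ with $r(2/k+15\varepsilon)\le\theta$, and $K\ge1/\varepsilon$. Apply Proposition 2.5 with $R=U$ to $v$ and then to the successive residuals, $r$ times in all.

(ii) Take $k>2r/\theta$. A flat of dimension $j$ projects injectively on some $j$ coordinates, so it contains at most $2^j$ Boolean points. Hence (i) applies when $m\ge2^{k-1}/\delta$. Smaller $m$ are absorbed in the constant. □

Part (ii) includes the Boolean samples of exponentially large variation constructed in [10, Theorem 3.2].

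We now turn to lower bounds, which allow arbitrary weights. The first is a standard comparison of volumes.

**Proposition 3.2** *For every set $U$ of $m$ points in $\mathbb R^d$ and $1\le n\le m/2$, there are outputs with $\|v\|_{\sup}\le1$ and*
$$\min_{g\in span_nH_d}\mathcal E_z(g)\ge11^{-4}\,m^{-2dn/(m-n)}.$$

**Proof.** Use the root mean square norm on $\mathbb R^m$. There are at most $2m^d$ distinct units on $U$ [6]. So $span_nH_d$ is a union of at most $(2m^d)^n$ subspaces of dimension at most $n$.

Let $\rho\in(0,1]$ be the largest distance from a point of $[-1,1]^m$ to this union. The unit ball of each subspace has a $\rho$-net of size at most $(3/\rho)^n$. Thus the cube is covered by at most $(6m^d/\rho)^n$ balls of radius $2\rho$, each of volume at most $(2\rho\sqrt{2\pi e})^m$. Therefore $1\le11^m m^{dn}\rho^{m-n}$, which gives the bound on $\rho^2$. □

For $d=k$, Theorem 3.1(i) gives any integer exponent $r<k\theta/2$. When $\theta<1/2$, Proposition 3.2 excludes exponents above $k\theta/(1-\theta)$. So for $k\theta>2$ the exponent has the optimal order.

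To obtain a lower bound in terms of variation, we estimate the variation of data on a grid. The estimate is dual to Alexander's discrepancy bound [1]. We derive it by the Radon transform argument of [14].

**Theorem 3.3** *For all $d\ge1$ and $\theta\in(0,1/2]$ there is $c(d,\theta)>0$ with the following property. Whenever $1\le n\le\theta m$, some sample of size $m$ in $\mathbb R^d\times\mathbb R$ satisfies $\|v\|_H\le1$ and*
$$\min_{g\in span_nH_d}\mathcal E_z(g)\ge c(d,\theta)\,n^{-1-1/d-4d\theta}.$$

**Proof.** Put $M=\lceil n/\theta\rceil\le m$ and $q=\lceil M^{1/d}\rceil$. Let $U_0$ consist of $M$ points of $\{1,\dots,q\}^d$. Proposition 3.2 gives $v:U_0\to[-1,1]$ with minimal empirical error at least $11^{-4}M^{-4d\theta}$.

Fix a smooth $\phi$ supported in the open ball of radius $1/2$, with $\phi(0)=1$. Put $f(x)=\sum_{u\in U_0}v(u)\phi(x-u)$. Fourier inversion in polar coordinates gives
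$$f(x)=\int_{S^{d-1}}\psi_e(e\cdot x)\,de,\qquad \psi_e(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}|t|^{d-1}\hat f(te)\exp(itb)\,dt.$$
Since $f(0)=0$, for $u\in U_0$ we have
$$v(u)=\int_{S^{d-1}}\int_{|b|\le q\sqrt d}\psi_e'(b)\big(\vartheta(e\cdot u-b)-\vartheta(-b)\big)\,db\,de.$$
The Cauchy–Schwarz inequality and Plancherel's theorem yield
$$\|v\|_H^2\le C_d\,q\int|\xi|^{d+1}|\hat f(\xi)|^2d\xi\le C_d'\,q\,\|f\|^2_{W^{d+1,2}}\le C_d''M^{1+1/d}.$$
The last step uses the disjointness of the supports of the translates of $\phi$. Normalizing $v$ proves the claim for $m=M$.

For $m>M$, represent the normalized $v$ by a network whose absolute output weights sum to one and whose boundary hyperplanes avoid $U_0$. As inputs take $\lfloor m/M\rfloor$ disjoint translates of $U_0$ and part of one more. Take the outputs from this network. For sufficiently small translations the outputs repeat $v$, so the lower bound holds on each full translate. The full translates contain at least half of the inputs. □

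## 4 Discussion

We have proved that the rate $n^{-1-1/d}$ improves to $n^{-1-1/\lfloor2/\theta\rfloor}$ for all samples when $n\ge\theta m$ and $d>2/\theta$. Letting $\theta\to0$ in Theorem 3.3 shows that the restriction on $n$ is necessary. In no dimension can a power of $n$ be gained when $n\to\infty$ and $n=o(m)$.

Let $\gamma(\theta)$ be the supremum of those $\gamma$ for which a bound $C\|v\|_H^2n^{-1-\gamma}$ holds for all dimensions, all samples and all $n\ge\theta m$. Corollary 2.7, together with Theorem 3.3 for $d=\lceil1/(2\sqrt\theta)\rceil$, gives
$$\theta/2\le\gamma(\theta)\le7\sqrt\theta\qquad(0<\theta<1/2).$$
For $2/3<\theta<1$ we have $1/2\le\gamma(\theta)\le1$. The upper bound comes from the data $u_i=i$, $v_i=i/m$ on a line. They have variation one, and a network with at most $n$ jumps has empirical error at least $(m-n-1)/(4m^3)$.

The exact value of $\gamma(\theta)$ remains open. Our constant $C(\theta)$ is very large. The construction also does not keep the sum of the absolute output weights comparable to $\|v\|_H$, so it gives no guarantee of generalization.
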